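# One-Shot Privacy Leakage Is Superlogarithmic for Almost Every Side Information Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data curator holds $n$ independent uniform bits and makes one broadcast to $n$ users, each of whom wants its own bit and knows some of the others. We prove that, for almost every side information graph, any mechanism that lets the users decode has maximal leakage at least $(1/4-o(1))\log^2 n$ to an adversary without side information. For almost every directed graph we obtain the constant $1/6$. The order $\log^2 n$ persists when the users only need a fixed average advantage over random guessing, when the adversary knows all but $n^{\varepsilon}$ of the bits, and when leakage is measured by mutual information. The same bounds hold for the length of nonlinear and randomized index codes with one-bit messages, for which, to our knowledge, only $\Omega(\log n)$ was known. The proof uses a new converse based on kernels of the side information graph. On the same random graphs, we show that the clique bound on the confusion graph is $O(\log n\log\log n)$ and the polymatroidal bound is $O(\log n)$.

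## I. Introduction

We study the guessing framework of Liu, Ding, Sadeghi, and Rakotoarivelo [1], which adds an eavesdropping adversary to index coding [2] and measures privacy by maximal leakage [3]. That work gave two converse bounds, one from cliques of the confusion graph and one from polymatroids. It tested them against a greedy mechanism on random five-vertex directed graphs and usually found a small gap. We ask how much must be leaked in a typical *large* system, and whether these bounds detect it.

A broadcast of $\ell$ bits leaks at most $\ell$ bits, so any answer is also a converse for index coding on random graphs, a problem raised by Lubetzky and Stav [4]. For scalar linear codes over a fixed finite field, the optimal length at constant edge density is $\Theta(n/\log n)$ [5], [6]. These results count low-rank matrices and do not apply to nonlinear codes, which can be much shorter on special graphs [4]. For unrestricted codes, the best lower bound we are aware of is $\Omega(\log n)$, given by the acyclic subgraph bound of [2]. Later work on leakage relates its asymptotic rate to the broadcast rate [7] and does not improve this bound.

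This paper makes three contributions. First, we derive a converse for every side information graph with uniform binary sources (Theorem 1). It compares the number of independent sets with the number that can be kernels of a single induced subgraph.

Second, we use it to prove an $\Omega(\log^2 n)$ lower bound for random side information of any fixed density, even if the users guess correctly only 51% of the time on average (Theorem 2). Under perfect decoding and with no adversarial side information, we also gain a factor logarithmic in the average degree over the acyclic bound for sparse random graphs (Theorem 3). Paley graphs give an explicit family with leakage $\Omega(\log^2 n)$ (Theorem 4).

Third, we show that under perfect decoding alone, both bounds of [1] miss the optimal leakage by an unbounded factor on almost every graph (Theorem 5).

Several ingredients have precedents. The link between one-shot codes and independent sets of the confusion graph is developed in [8], and polymatroidal bounds are studied in [9]. Under perfect decoding, our Fourier argument is in the tradition of the bounds of Delsarte [10] and Lovász [11]. Multiplying $k$ predictions together is a device from random access codes and concentration inequalities [12], [13]. We count kernels by the sunflower induction of Erdős and Rado [14].

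*Notation:* Logarithms are binary, except for $\ln$. We write $[n]=\{1,\dots,n\}$ and $x_S=(x_i:i\in S)$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

## II. System Model and Problem Formulation

The sources $X_1,\dots,X_n$ are independent uniform bits. The curator releases a finite-valued $Y$ through an arbitrary mechanism $P_{Y|X_{[n]}}$. User $i$ wants $X_i$ and knows $X_{A_i}$, where $A_i\subseteq[n]\setminus\{i\}$.

The sets $A_i$ define the side information graph. We say that $i$ *knows* $j$ if $j\in A_i$. Two distinct vertices are *nonadjacent* if neither knows the other, and a set of pairwise nonadjacent vertices is *independent*. Let $Z(v)$ be the set of vertices nonadjacent to $v$, and let $A(K)=\bigcup_{i\in K}A_i$.

**Privacy Metric:** The adversary knows $X_P$. Put $Q=[n]\setminus P$ and $N=|Q|\ge1$. As in [1], the maximal leakage is
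$$
\mathcal L_{\max}=\log\sum_{x_P}P_{X_P}(x_P)\sum_y\max_{x_Q}P_{Y|X_{[n]}}(y|x_P,x_Q).\tag{1}
$$
An index code of length $\ell$ has $\mathcal L_{\max}\le\ell$. This remains true if it uses public randomness, which we then include in $Y$.

**Utility Constraints:** Let $\hat X_i=\phi_i(Y,X_{A_i})$ be the maximum a posteriori estimate of user $i$, with $\phi_i$ defined arbitrarily on inputs of probability zero. Put $s_i=(-1)^{X_i+\hat X_i}$. A mechanism has *advantage at least* $\gamma\in(0,1]$ if
$$
\mathbb E\Big[\frac1N\sum_{i\in Q}s_i\Big]\ge\gamma.\tag{2}
$$
Perfect decoding gives $\gamma=1$. If each user has guessing gain at least $d$ on its own bit in the sense of [1], that is,
$$
\mathbb E\Big[\log\big(2\max_{x_i}P(x_i|Y,X_{A_i})\big)\Big]\ge d,
$$
then Jensen's inequality gives (2) with $\gamma=2^d-1$.

**Random Side Information:** In the *directed model*, $i$ knows $j$ with probability $p$, independently over ordered pairs. In the *symmetric model*, $i$ and $j$ know each other with probability $p$, independently over unordered pairs. For $p=1/2$ these are the uniform distributions on directed graphs and on graphs.

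*Remark 1:* Our lower bounds on $\mathcal L_{\max}$ under perfect decoding extend to independent sources with arbitrary full-support distributions on finite alphabets of size at least two. Replace each source in $Q$ by a uniform choice between two of its symbols. This preserves perfect decoding and does not increase (1). Additional utility constraints, such as those of [1] on the remaining unknown sources, can only increase the optimal leakage.

## III. Lower Bounds on the Privacy Leakage

### A. Lower Bound Based on Kernels

**Definition 1 (Kernel).** An independent set $K$ is a *kernel* of $S\subseteq[n]$ if $K\subseteq S\subseteq K\cup A(K)$.

A *weighting* is a nonnegative function $w$ on the independent subsets of $Q$ with $\sum_Kw(K)\le1$. Define
$$
\Lambda(w)=\max_{S\subseteq Q}\sum_{K\text{ kernel of }S}w(K),\qquad F=\sum_Kw(K)\prod_{i\in K}s_i .
$$

**Lemma 1.** Fix $y$ and $x_P$, and regard $F$ as a function of $x_Q$. Then
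$$
2^{-N}\sum_{x_Q}F(x_Q)^2\le\Lambda(w).
$$

*Proof:* Expand functions of $x_Q$ in the orthonormal characters $\chi_S=(-1)^{\sum_{i\in S}x_i}$, $S\subseteq Q$. For independent $K$, the function $h_K=\prod_{i\in K}s_i$ is $\chi_K$ times a function of $x_{A(K)\cap Q}$. Since $A(K)\cap K=\emptyset$, the coefficient $\hat h_K(S)$ vanishes unless $K$ is a kernel of $S$. By the Cauchy–Schwarz inequality,
$$
\hat F(S)^2=\Big(\sum_{K\text{ kernel of }S}w(K)\hat h_K(S)\Big)^2\le\Lambda(w)\sum_Kw(K)\hat h_K(S)^2 .
$$
Each $h_K$ takes values $\pm1$, so $\sum_S\hat h_K(S)^2=1$. Summing over $S$ and using Parseval's identity completes the proof. ∎

**Theorem 1.** For every side information graph, mechanism, and weighting,
$$
2^{\mathcal L_{\max}}\Lambda(w)\ge(\mathbb E F)^2.\tag{3}
$$
In particular, under perfect decoding, every nonempty family $\mathcal K$ of independent subsets of $Q$ gives
$$
\mathcal L_{\max}\ge\log\frac{|\mathcal K|}{\max_{S\subseteq Q}|\{K\in\mathcal K:K\text{ is a kernel of }S\}|}.\tag{4}
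$$

*Proof:* We have
$$
\mathbb E[F^2]=\sum_{x_P}P_{X_P}(x_P)\sum_y2^{-N}\sum_{x_Q}P_{Y|X_{[n]}}(y|x_P,x_Q)\,F^2\le2^{\mathcal L_{\max}}\Lambda(w),
$$
where we bounded each transition probability by its maximum over $x_Q$ and applied Lemma 1. This implies (3). For (4), take $w$ uniform on $\mathcal K$, so that $F=1$ almost surely. ∎

*Remark 2:* Taking $\mathcal K$ to be all subsets of one independent set $K_0$ recovers $\mathcal L_{\max}\ge|K_0|$, since the only possible kernel of $S$ in $\mathcal K$ is $S\cap K_0$. The gain below comes from using many independent sets at once.

### B. Counting Kernels and Choosing the Weights

Call pairwise disjoint sets $T_1,\dots,T_r$ *mutually dominating* if $T_{a'}\subseteq A(T_a)$ whenever $a\ne a'$. Let $\rho_j$ be the largest number of mutually dominating sets of size $j$.

**Lemma 2.** Every set $S$ has at most $\prod_{j=1}^k j\rho_j$ kernels of size $k$.

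*Proof:* Let $M_j$ be the maximum, over sets $R$ of size $k-j$, of the number of $k$-element kernels of $S$ containing $R$. Then $M_0\le1$.

Fix such an $R$ with $j\ge1$. Suppose that two of these kernels satisfy $K\cap K'=R$. Each $v\in K'\setminus R$ lies in $S\setminus K$, so some member of $K$ knows it. That member is not in $R$, because $K'$ is independent. Hence any pairwise disjoint family of sets $K\setminus R$ is mutually dominating.

The union of a maximal such family has at most $j\rho_j$ vertices and meets every $K\setminus R$. Each of its vertices lies in at most $M_{j-1}$ of the kernels containing $R$. Thus $M_j\le j\rho_jM_{j-1}$. ∎

To handle imperfect guesses, we need $F$ to depend essentially only on the fraction of correct users. We call the graph *$(\theta,\eta,u)$-mixing* if, for every $U\subseteq[n]$ with $|U|\ge u$ and every $s\in\{\pm1\}^U$,
$$
\sum_{v\in U}\Big|\sum_{z\in U\cap Z(v)}s_z-\theta\sum_{z\in U}s_z\Big|\le\eta^2|U|^2.\tag{5}
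$$

**Lemma 3.** Suppose that the graph is $(\theta,\eta,u)$-mixing, where $0<\eta\le\theta/2$, $\theta\le1$, and $(\theta-\eta)^kN\ge u>0$. Then there is a weighting supported on $k$-element sets such that
$$
w(K)\le k!\,N^{-k}(\theta-\eta)^{-k(k-1)/2}\quad\text{for all }K,\tag{6}
$$
and, for every $s\in\{\pm1\}^Q$,
$$
\Big|\sum_Kw(K)\prod_{i\in K}s_i-\Big(\frac1N\sum_{i\in Q}s_i\Big)^k\Big|\le\frac{4k^2\eta}{\theta}.\tag{7}
$$

*Proof:* Start with $U_0=Q$. At step $j=1,\dots,k$, choose $v_j$ uniformly from $U_{j-1}$ and set $U_j=U_{j-1}\cap Z(v_j)$. Abort if $|U_j|<(\theta-\eta)|U_{j-1}|$. Let $w(K)$ be the probability that the process survives all $k$ steps and $\{v_1,\dots,v_k\}=K$.

While the process survives, $|U_j|\ge(\theta-\eta)^jN\ge u$. Summing over the orderings of $K$ gives (6).

Now fix $s$, let $m_j$ be its mean on $U_j$, and define
$$
\Phi_j=\mathbb E\big[\mathbf 1\{\text{the first }j\text{ steps survive}\}\,s_{v_1}\cdots s_{v_j}\,m_j^{k-j}\big].
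$$
The left side of (7) is $|\Phi_k-\Phi_0|$.

Condition on a surviving history through step $j-1$. Apply (5) on $U_{j-1}$, both to $s$ and to the all-ones vector. By Markov's inequality, with probability at least $1-2\eta$,
$$
|U_j|=(\theta+\eta_1)|U_{j-1}|,\qquad\sum_{z\in U_j}s_z=(\theta m_{j-1}+\eta_2)|U_{j-1}|
$$
for some $|\eta_1|,|\eta_2|\le\eta$. In that case step $j$ survives and $|m_j-m_{j-1}|\le4\eta/\theta$. The conditional mean of $s_{v_j}$ is $m_{j-1}$, so
$$
|\Phi_j-\Phi_{j-1}|\le(k-j)\frac{4\eta}{\theta}+4\eta\le\frac{4k\eta}{\theta}.
$$
Summing over $j$ proves (7). ∎

### C. Lower Bounds for Random Side Information

Put $b=1/(1-p)$. Let $\sigma=1$ in the symmetric model and $\sigma=2$ in the directed model. Two vertices are nonadjacent with probability $\theta=b^{-\sigma}$.

**Lemma 4.** In either model, the following hold w.h.p.

1. $\rho_j\le5b^j\ln n$ for every $j\ge1$.
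2. For every $u\ge1$, the graph is $(\theta,\eta,u)$-mixing with $\eta^2=3\sqrt{(\ln n)/u}$.

*Proof:* For the first claim, let $r=\lceil4b^j\ln n\rceil+1$ and fix disjoint $j$-sets $T_1,\dots,T_r$. For $a<a'$ and $v\in T_{a'}$, the events $v\in A(T_a)$ are independent, each with probability $1-b^{-j}$. The probability that some $r$ sets of size $j$ are mutually dominating is therefore at most
$$
n^{jr}\exp\big(-b^{-j}jr(r-1)/2\big)\le n^{-jr}.
$$
The sum over $j$ is $o(1)$.

For the second claim, fix $U$ with $|U|=h$. The left side of (5) is the maximum over $t\in\{\pm1\}^U$ of
$$
\sum_{v,z\in U}t_vs_z\big(\mathbf 1\{z\in Z(v)\}-\theta\big).
$$
The diagonal contributes at most $h$. The remainder is a sum of $\binom h2$ independent centered variables, each with range of length at most $2$. By Hoeffding's inequality, it exceeds $h^{3/2}\sqrt{3\ln n}$ with probability at most $n^{-3h}$. There are at most $(4n)^h$ choices of $(U,s,t)$. Hence w.h.p. the left side of (5) is at most $3h^{3/2}\sqrt{\ln n}$ for all $U$ and $s$. ∎

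For $\gamma\in(0,1]$, define
$$
\kappa(\gamma)=\min\Big\{\frac1{(\sigma+1)\log b},\ \frac1{13\log(1/\gamma)}\Big\},
$$
where the second entry is infinite at $\gamma=1$. The following is our main result.

**Theorem 2.** Fix $p\in(0,1)$ and $\varepsilon\in(0,1]$. In either model, w.h.p. the following holds simultaneously for all $Q$ with $N\ge n^\varepsilon$ and all $\gamma\in(0,1]$. Every mechanism with advantage at least $\gamma$ satisfies
$$
\mathcal L_{\max}\ge\Big(\frac12-o(1)\Big)\kappa(\gamma)\log^2N-2\log N,\tag{8}
$$
where the $o(1)$ term depends only on $n$, $p$, and $\varepsilon$.

In particular, for $p=1/2$, $P=\emptyset$, and perfect decoding, the leakage is at least $(1/4-o(1))\log^2n$ in the symmetric model and $(1/6-o(1))\log^2n$ in the directed model.

*Proof:* Assume the conclusions of Lemma 4. Let $k$ be the largest even integer not exceeding $\kappa(\gamma)\log N$. If $k=0$, the right side of (8) is negative, so assume $k\ge2$. The definition of $\kappa$ gives
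$$
k=O(\log n),\qquad\theta^k\ge N^{-2/3},\qquad\gamma^k\ge N^{-1/13}.
$$

Take $u=N^{1/3}/2$, so that $\eta=O(N^{-1/12}\log^{1/4}n)$. Since $N\ge n^\varepsilon$, for all large $n$ we have
$$
(1-\eta/\theta)^{k^2}\ge\frac12,\qquad\frac{4k^2\eta}{\theta}\le\frac12N^{-1/13}.
$$
Thus Lemma 3 applies. Let $w$ be its weighting and put $m=N^{-1}\sum_{i\in Q}s_i$. By (7),
$$
F\ge m^k-\tfrac12N^{-1/13}.\tag{9}
$$
As $k$ is even, Jensen's inequality and (2) give $\mathbb E[m^k]\ge\gamma^k$. Hence $\mathbb EF\ge\frac12N^{-1/13}$.

Lemmas 2 and 4, together with (6), give
$$
\Lambda(w)\le2(k!)^2(5\ln n)^k\,b^{k(k+1)/2}\,b^{\sigma k(k-1)/2}\,N^{-k}.
$$
Consequently,
$$
\begin{aligned}
\log\frac1{\Lambda(w)}&\ge k\log N-\frac{\sigma+1}2k^2\log b-O(k\log\log n)\\
&\ge\Big(\frac12-o(1)\Big)k\log N,
\end{aligned}\tag{10}
$$
where the last step uses $(\sigma+1)k\log b\le\log N$. Theorem 1 now yields
$$
\mathcal L_{\max}\ge\Big(\frac12-o(1)\Big)k\log N-\frac2{13}\log N-2.
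$$
Substituting $k\ge\kappa(\gamma)\log N-2$ proves (8). ∎

*Remark 3:* The theorem allows $\gamma$ to depend on $n$. Even an advantage of $n^{-o(1)}$ forces $\mathcal L_{\max}/\log n\to\infty$.

The same order of growth holds for Shannon's measure of leakage.

**Corollary 1.** Fix $p$, $\varepsilon$, and $\gamma$. W.h.p., for all $Q$ with $N\ge n^\varepsilon$, every mechanism with advantage at least $\gamma$ satisfies $I(X_Q;Y|X_P)=\Omega(\log^2n)$.

*Proof:* Construct $w$ as above with $\gamma/2$ in place of $\gamma$. Since $m\le1$ and $\mathbb Em\ge\gamma$, the event $\{m\ge\gamma/2\}$ has probability at least $\gamma/2$. On this event, (9) gives $F\ge\frac12N^{-1/13}$.

By Lemma 1, the same event has probability at most $4N^{2/13}\Lambda(w)$ under $P_{X_Q}\times P_{X_P,Y}$. Data processing for relative entropy gives
$$
I(X_Q;Y|X_P)=I(X_Q;X_P,Y)\ge\frac\gamma2\log\frac1{4N^{2/13}\Lambda(w)}-1.
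$$
Now apply (10). ∎

We next let the density depend on $n$.

**Theorem 3.** There are absolute constants $c_0,\Delta_0>0$ with the following property. If $p=p(n)\le1/20$ and $\Delta=np\ge\Delta_0$, then w.h.p., in either model, every mechanism with perfect decoding and $P=\emptyset$ satisfies
$$
\mathcal L_{\max}\ge c_0\,\frac{n\log^2\Delta}{\Delta}.
$$

Appendix A contains the proof. For comparison, the acyclic bound is $O(n\log\Delta/\Delta)$ w.h.p. Indeed, an acyclic set of size $2k$ contains two disjoint $k$-sets such that no member of the first knows a member of the second, and the expected number of such pairs is at most $\binom nk^2(1-p)^{k^2}$.

### D. An Explicit Family

Let $n\equiv1\pmod4$ be prime, and let $\psi$ be the quadratic character of $\mathbb F_n$, with $\psi(0)=0$. In the Paley graph, $i$ knows $j$ if $\psi(i-j)=1$. We use Weil's bound [15, Theorem 5.41]: a monic squarefree polynomial $f$ of degree $e\ge1$ satisfies $|\sum_v\psi(f(v))|\le(e-1)\sqrt n$.

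**Theorem 4.** For Paley graphs with $P=\emptyset$, any fixed advantage $\gamma>0$ forces $\mathcal L_{\max}=\Omega(\log^2n)$. Perfect decoding forces $\mathcal L_{\max}\ge(1/24-o(1))\log^2n$.

*Proof:* The matrix $(\psi(i-j))$ has operator norm $\sqrt n$. With $\theta=1/2$, the left side of (5) is therefore at most $\sqrt n\,|U|$. So the graph is $(1/2,n^{-1/8},n^{3/4})$-mixing.

Suppose that $T_1,\dots,T_r$ are mutually dominating $j$-sets with $r\ge9\cdot4^j\sqrt n$. Define
$$
f_a(v)=\prod_{z\in T_a}\big(1-\psi(v-z)\big)-1 .
$$
Then $|f_a|\le2^j$, and $f_a=-1$ on $T_{a'}$ for $a'\ne a$. Thus $\sum_af_a\le-r/2$ at all $jr$ vertices of these sets. Expanding the products and applying Weil's bound gives $\sum_vf_a(v)f_{a'}(v)\le2j4^j\sqrt n$ for $a\ne a'$. Hence
$$
\frac{jr^3}4\le\sum_v\Big(\sum_af_a(v)\Big)^2\le r4^jn+2jr^24^j\sqrt n,
$$
which contradicts the size of $r$. So $\rho_j<9\cdot4^j\sqrt n$.

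Let $k$ be the largest even integer not exceeding $\min\{1/6,\,1/(13\log(1/\gamma))\}\log n$. As in the proof of Theorem 2, Lemmas 2 and 3 give $\mathbb EF\ge\frac12n^{-1/13}$ and
$$
\log\frac1{\Lambda(w)}\ge\frac k2\log n-\frac32k^2-O(k\log k)\ge\Big(\frac14-o(1)\Big)k\log n.
$$
Theorem 1 completes the proof. ∎

## IV. Comparison with the Clique and Polymatroidal Bounds

In this section $P=\emptyset$, all users must decode perfectly, and the additional guessing thresholds of [1] are zero. Put $B_i=[n]\setminus(A_i\cup\{i\})$.

Two words $x,x'\in\{0,1\}^n$ are adjacent in the confusion graph $\Gamma$ if some $i$, called a *witness*, satisfies $x_i\ne x_i'$ and $x_{A_i}=x'_{A_i}$. The clique bound [1, Theorem 1] is $\log\omega(\Gamma)$, where $\omega$ is the clique number.

The polymatroidal bound [1, Theorem 2] optimizes over monotone submodular functions $g$ with $g(\emptyset)=0$ and
$$
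g(S\cup\{i\})-g(S)=1\qquad\text{for all }i\text{ and }S\subseteq B_i.\tag{11}
$$
Its value is at most $g([n])+1$ for every such $g$.

**Theorem 5.** For fixed $p\in(0,1)$, in either model, w.h.p. the polymatroidal bound is $O(\log n)$ and the clique bound is $O(\log n\log\log n)$. Both are therefore smaller than the optimal leakage by a factor $\Omega(\log n/\log\log n)$.

We need three properties of the random graph.

**Lemma 5.** Let $\ell=\lceil C\log n\rceil$, where $C=C(p)$ is sufficiently large. The following hold w.h.p.

1. For any disjoint sets $J_1,\dots,J_\ell$, each of size one or two, fewer than $\ell$ vertices outside their union belong to $\bigcup_{i\in J_a}B_i$ for every $a$. In particular, $|\bigcap_{i\in I}B_i|<\ell$ whenever $|I|\ge\ell$.
2. $|B_i\setminus B_j|\ge3\ell$ whenever $i\ne j$.
3. There are no $\ell$ disjoint nonempty sets of equal size such that the union of any two contains a vertex that knows no vertex of that union.

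*Proof:* The first property fails with probability at most $n^{3\ell}(1-p^2)^{\ell^2}$. The second follows from Chernoff's bound, since $|B_i\setminus B_j|$ has mean $\Omega(n)$.

For the third, take two disjoint $j$-sets. The probability that some vertex of either set knows no vertex of the other is at most
$$
\min\{2j(1-p)^j,\ 1-p^{2j^2}\}\le e^{-cj}
$$
for some $c=c(p)>0$. These events are independent for different pairs of sets. The failure probability is thus at most $\sum_{j\ge1}n^{j\ell}e^{-cj\ell(\ell-1)/2}=o(1)$. ∎

*Proof of Theorem 5:* The clique bound is treated in Appendix B. For the polymatroidal bound we specify a matroid by the ranks of selected flats, in the spirit of [16]. Write $B_I=\bigcap_{i\in I}B_i$, with $B_\emptyset=[n]$, and define
$$
c_I(S)=3\ell-|I|+|S\setminus B_I|,\qquad g(S)=\min\Big\{|S|,\ \min_{|I|\le\ell}c_I(S)\Big\}.
$$
Then $g(\emptyset)=0$ and $g([n])\le3\ell$. Moreover, $g$ is monotone, and adding one element increases it by at most one.

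Submodularity follows from the three relations
$$
\begin{aligned}
|S|+|T|&=|S\cup T|+|S\cap T|,\\
|S|+c_I(T)&\ge c_I(S\cup T)+|S\cap T|,\\
c_I(S)+c_J(T)&\ge c_{I\cap J}(S\cup T)+c_{I\cup J}(S\cap T),
\end{aligned}
$$
each of which can be checked element by element. In the last relation we may have $\ell<|I\cup J|\le2\ell$. Then $|B_{I\cup J}|<\ell$ by Lemma 5, so $c_{I\cup J}(S\cap T)\ge|S\cap T|\ge g(S\cap T)$, as required.

Finally, $g(B_i)\le c_{\{i\}}(B_i)=3\ell-1$. At $S=B_i\cup\{i\}$, both $c_\emptyset$ and $c_{\{i\}}$ equal $3\ell$, and every other term in the minimum is at least $3\ell$ by the second property in Lemma 5. Thus $g(B_i\cup\{i\})-g(B_i)=1$, and submodularity gives (11).

The last assertion of the theorem follows from Theorem 2. ∎

## V. Concluding Remarks

For almost every side information graph with uniform binary sources, giving the users any fixed guessing advantage costs $\Omega(\log^2n)$ bits of leakage. When perfect decoding is the only constraint, the ratio between achieved leakage and the converse bounds of [1] therefore diverges, whichever mechanism is used.

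We have not determined the optimal leakage. The best upper bound we know at constant density is the clique-cover bound $O(n/\log n)$. The bound (4) cannot close this gap, because it never exceeds the logarithm of the number of independent sets, which is $O(\log^2n)$ w.h.p. Our results also concern a single realization of each source. They do not give a superlogarithmic bound on the rate per symbol for arbitrarily long blocks.

## Appendix A: Proof of Theorem 3

Let $c=1/4000$ and $k=\lfloor c(\ln\Delta)/p\rfloor$. We take $\Delta_0$ large enough for the estimates below. Note that $k\le n/2$ and $k\to\infty$. We apply (4) to all independent $k$-sets.

*There are many independent sets.* By Chernoff's bound, a set $U$ with $|U|\ge n/\sqrt\Delta$ spans more than $2p|U|^2$ adjacent pairs with probability at most $e^{-\sqrt\Delta|U|/3}$. There are at most $(e\sqrt\Delta)^{|U|}$ sets of that size, so w.h.p. none does.

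At least half the vertices $v$ of any such $U$ then satisfy
$$
|U\cap Z(v)|\ge(1-8p)|U|-1\ge(1-9p)|U|.
$$
Choose such vertices successively, starting from $U=[n]$. Since $(1-9p)^k\ge\Delta^{-18c}$, the number of independent $k$-sets is at least
$$
\binom nk\big(\Delta^{-18c}/2\big)^k.\tag{12}
$$

*There are few admissible tuples.* Put $\lambda=\Delta^{1/50}$ and $r=\lceil\Delta^{1/8}\rceil$. For $k/2\le j\le k$, consider tuples $(T_1,\dots,T_{2r})$ of $j$-sets. Call a vertex *private* if it lies in exactly one of the sets, and *shared* if it lies in more than one. The tuple is *admissible* if both of the following hold:

- at most $32j/\sqrt\Delta$ pairs $(v,a)$ have $v\in T_a$ with $v$ shared;
- each private vertex is known by a member of every set that does not contain it.

Fix a tuple satisfying the first condition. Its last $r$ sets contain at least $rj/2$ private vertices. For such a vertex to be known in each of the first $r$ sets, either a shared vertex knows it or a private vertex from each of those sets does. This has probability at most
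$$
\frac{32pj}{\sqrt\Delta}+\big(1-(1-p)^j\big)^r\le\frac{32c\ln\Delta}{\sqrt\Delta}+e^{-\Delta^{1/8-2c}}\le\Delta^{-2/5}.
$$
The events for different private vertices involve disjoint vertex pairs and are independent. The expected number of admissible tuples is thus at most $\binom nj^{2r}\Delta^{-rj/5}$.

By Markov's inequality, the probability of having at least
$$
\frac12(2\lambda)^{-2rj}\binom nj^{2r}\tag{13}
$$
admissible tuples is at most $2(4\lambda^2\Delta^{-1/5})^{rj}\le2^{1-rj}$. So w.h.p. there are fewer than (13) for every $j\in[k/2,k]$.

*Every set has few kernels.* Suppose that some $S$ has more than $\binom nk\lambda^{-k/2}$ kernels of size $k$. For $|R|\le k$, let $\delta(R)$ be the fraction of $k$-sets containing $R$ that are kernels of $S$. Choose $R$ to maximize $\delta(R)\lambda^{-|R|}$, and put $j=k-|R|$.

Comparison with the empty set gives $j>k/2$ and $\delta(R)\ge\lambda^{-j}$. Let $\mathcal T$ consist of the sets $K\setminus R$, where $K$ ranges over these kernels containing $R$. Then $|\mathcal T|\ge(2\lambda)^{-j}\binom nj$. By maximality, each vertex lies in at most a fraction $\lambda j/(n-|R|)\le\Delta^{-3/4}$ of the members of $\mathcal T$.

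Draw $2r$ members of $\mathcal T$ independently and uniformly. The expected number of pairs $(v,a)$ with $v\in T_a$ shared is at most $4r^2j\Delta^{-3/4}\le16j/\sqrt\Delta$. So the first condition for admissibility holds with probability at least $1/2$. The second always holds, by the argument in Lemma 2. This produces at least (13) admissible tuples, a contradiction.

Combining this bound on kernels with (12) and (4) gives
$$
\mathcal L_{\max}\ge k\Big(\Big(\frac1{100}-18c\Big)\log\Delta-1\Big)=\Omega\Big(\frac{n\log^2\Delta}{\Delta}\Big).\qquad∎
$$

## Appendix B: Proof of the Clique Bound in Theorem 5

Assume the properties in Lemma 5, and let $\mathcal C$ be a clique of $\Gamma$. Call a coordinate *active* if it is not constant on $\mathcal C$.

Suppose that, for some active $i$, at least a fraction $1/(8\ell)$ of the words agree on $A_i$. Keep those words, and among them keep the ones with the more frequent value of $x_i$. This shrinks $\mathcal C$ by a factor of at most $16\ell$, and all remaining active coordinates lie in $B_i$.

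The operation can be performed fewer than $2\ell$ times. Otherwise, among the first $2\ell$ chosen coordinates, the last $\ell$ would lie in $B_i$ for each of the first $\ell$, contradicting the first property in Lemma 5.

It remains to bound a clique $\mathcal C$ to which the operation no longer applies. We may assume $|\mathcal C|>8\ell$. Fix a witness for each pair of words, and take distinct $x,x'\in\mathcal C$. For $z\in\mathcal C\setminus\{x,x'\}$, let $J(z)$ consist of the witnesses for $\{x,z\}$ and $\{x',z\}$.

Witnesses are active, so each coordinate belongs to $J(z)$ for fewer than $|\mathcal C|/(4\ell)$ words $z$. We can therefore choose $z_1,\dots,z_\ell$ greedily so that the sets $J(z_a)$ are disjoint.

At a coordinate where $x$ and $x'$ differ, each $z_a$ differs from one of them. Such a coordinate thus lies in $J(z_a)\cup\bigcup_{i\in J(z_a)}B_i$ for every $a$. By the first property in Lemma 5, $x$ and $x'$ differ in fewer than $3\ell$ coordinates.

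Fix $x^0\in\mathcal C$, and represent each word by the set of coordinates where it differs from $x^0$. The sunflower lemma [14] states that more than $h!(\ell-1)^h$ distinct $h$-sets include $\ell$ sets whose pairwise intersections all coincide. Removing that common intersection would leave $\ell$ disjoint nonempty sets of equal size. The union of any two would be the set of coordinates where two words of $\mathcal C$ differ, so it would contain a witness. This contradicts the third property in Lemma 5.

Hence $|\mathcal C|\le3\ell\,(3\ell)!\,\ell^{3\ell}$. Accounting for the earlier reductions,
$$
\log\omega(\Gamma)\le2\ell\log(16\ell)+\log\big(3\ell\,(3\ell)!\,\ell^{3\ell}\big)=O(\log n\log\log n).\qquad∎
$$
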